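# Scenario approach for smooth minmax problems: the price of a small tail probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many uniformly drawn scenarios are needed to approximate the value of a nonconvex minmax problem whose cost is Sobolev smooth in an uncertain parameter on the $n$-torus. Assif, Chatterjee and Banavar bounded this number by the entropy of the class of costs divided by a tail probability $\tau$. We show that the effective entropy falls as $\tau$ falls. At accuracy $\epsilon$ and with $\tau=\epsilon^t$, the worst-case sample size is $\tau^{-1}\epsilon^{-\kappa(t)}$. Here $\kappa$ is an explicit decreasing polygonal function, whose corners come from ridges of different codimensions. Our bounds match up to constants on every edge of the polygon but the last, and up to logarithms on the last. The lower bound holds however the scenarios are chosen.

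## 1. The problem, earlier results, and an outline of our results

### 1.1. Scenario approximation with smooth uncertainty

Let $X$ be a nonempty subset of a Euclidean space, and let $\mathsf P$ be the uniform probability on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. For a cost $f:X\times\mathbb T^n\to\mathbb R$ and scenarios $\xi^1,\dots,\xi^m\in\mathbb T^n$, the robust value and its scenario approximation are
$$y^*=\inf_{x\in X}\sup_{\xi\in\mathbb T^n}f(x,\xi),\qquad y_m=\inf_{x\in X}\max_{i\le m}f(x,\xi^i).$$

Fix an integer $p\ge1$ and $q\in[1,\infty]$ with $\sigma:=p-n/q>0$, and put
$$\mathcal W=\Big\{g\in C^p(\mathbb T^n):\ \sum_{|\alpha|=p}\|\partial^\alpha g\|_{L^q}\le1\Big\}.$$
A problem is *admissible* if $y^*$ is finite and $f(x,\cdot)\in\mathcal W$ for every $x$. By Plancherel's identity, the case $q=2$ covers the smooth costs of [1, §3.3] after scaling.

Throughout, $c,C>0$ denote constants that depend only on $n,p,q$. We write $A\asymp B$ if $cB\le A\le CB$.

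### 1.2. The tail probability

Assif, Chatterjee and Banavar [1] introduced the tail probability
$$\tau_f(\epsilon)=\inf_{x\in X}\mathsf P\big(f(x,\cdot)>y^*-\epsilon\big)$$
and likened its role to that of a condition number. We ask how many scenarios a small value of $\tau_f$ really costs.

Let $M(\epsilon,\tau,\beta)$ be the least $m$ such that i.i.d. scenarios satisfy $\mathsf P^m(y_m\le y^*-\epsilon)\le\beta$ for every admissible problem with $\tau_f(\epsilon/4)\ge\tau$. Our aim is to find the order of $M$.

### 1.3. Earlier work and contributions

For convex problems, the sample size is controlled by the dimension of $X$ [5, 6, 12]. The nonconvex bounds of [2, 11] use the VC dimension or the Rademacher complexity of the family of costs. The closest result to ours is the following.

**Theorem 1.1** ([1, §3.1]). *If $\mathcal N(\cdot)$ is the covering number of $\{f(x,\cdot):x\in X\}$ in the supremum norm, then*
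$$\mathsf P^m(y_m\le y^*-\epsilon)\le\mathcal N(\epsilon/4)\,e^{-m\tau_f(\epsilon/4)}.$$

For $q=2$ and fixed $\beta$, the sample size deduced in [1] is of order $\tau^{-1}\epsilon^{-n/\sigma}\ln(1/\epsilon)$. The entropy theorem of Birman and Solomjak [3] improves this to $\tau^{-1}\epsilon^{-n/p}$.

There is also the mesh argument of semi-infinite programming (cf. [13]). For every $a<\min\{2,\sigma\}$, a function in $\mathcal W$ drops by $O(r^a)$ within distance $r$ of a maximizer. So, with
$$T=n/\min\{2,\sigma\},$$
one always has $\tau_f(\epsilon)\ge\epsilon^{T+o(1)}$, and $\epsilon^{-T-o(1)}$ samples always suffice. The relevant range is therefore $\tau=\epsilon^t$ with $0\le t\le T$. The best bound we know of in this range is
$$M\le\epsilon^{-\min\{t+n/p,\ T\}-o(1)}.\tag{1.1}$$

To state the true order, set $p_k=p-k/q$ and $d_k=(n-k)/p_k$, and consider the points of the plane
$$v_k=(k/2,\ d_k)\quad(0\le k\le n),\qquad v_*=(n/\sigma,\ 0).$$
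Let $\kappa:[0,T]\to[0,n/p]$ be the function whose graph is the upper boundary of their convex hull. Put $\Lambda(\epsilon,t)=1$ if $(t,\kappa(t))$ lies on a closed edge of this graph other than the rightmost one. Otherwise put $\Lambda(\epsilon,t)=\ln^{3n+3}(1/\epsilon)$.

**Theorem 1.2.** *Let $0<\epsilon\le c$, $0<\beta\le1/2$, and $\tau=\epsilon^t\le c$ with $t\le T$. Then*
$$\frac c\tau\Big(\epsilon^{-\kappa(t)}+\ln\frac1\beta\Big)\le M(\epsilon,\tau,\beta)\le\frac C\tau\Big(\Lambda(\epsilon,t)\,\epsilon^{-\kappa(t)}+\ln\frac1\beta\Big).$$

Our **first contribution** is the lower bound, proved in Section 2. Its first term holds even for scenarios chosen with full knowledge of $f$. Thus, in the worst case and at fixed confidence, no rule for choosing scenarios improves on i.i.d. sampling by more than a factor $C\Lambda$.

Our **second contribution** is the upper bound, proved in Section 3. It comes with a violation guarantee that holds for all decisions at once. For $q<\infty$ or $p>2$, it improves the exponent in (1.1) for every $0<t<T$.

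We borrow several ideas. The adaptive approximation and its coding come from [3]. Counting by polynomial approximation and semialgebraic geometry goes back to Yomdin [14], and a multiscale version appears in [4]. One of our stopping rules is modelled on that of Fefferman and Phong [7].

Krieg and Sonnleitner [9] proved that random points are optimal for certain Sobolev recovery problems. Those problems concern functions that vanish on the sample. Here the functions are only nonpositive on the sample, and this allows the ridges that shape $\kappa$.

### 1.4. Some instances

If $q<\infty$ and $\sigma\ge2$, then $\kappa$ interpolates the values
$$\kappa(k/2)=\frac{n-k}{p-k/q}$$
linearly. For $n\ge2$, Theorem 1.2 is then sharp up to constants whenever $t\le(n-1)/2$. The tail $\epsilon^{k/2}$ is that of a nondegenerate ridge of maximizers of codimension $k$, and $\epsilon^{-d_k}$ is the entropy of the traces of a Sobolev ball on such a ridge.

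For $n=4$, $p=5$, $q=2$, the exponents of $1/\epsilon$ in the sample size are as follows.

| $t$ | $1/2$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|
| Bound of [1] | 1.83 | 2.33 | 2.83 | 3.33 |
| Bound (1.1) | 1.30 | 1.80 | 2 | 2 |
| True exponent $t+\kappa(t)$ | 1.17 | 1.50 | 1.79 | 2 |

If $q=\infty$ and $p\ge2$, the graph is a single segment. Up to logarithms, the sample size is then $\epsilon^{-n/p}\tau^{-(1-2/p)}$, which is sublinear in $1/\tau$.

### 1.5. A closer look at the polygon

Both bounds use the same parametrization. For $0\le j<n$ let
$$u_j=\big(j/2+(n-j)/\sigma,\ 0\big).$$
These points lie on the segment $[v_*,v_n]$, and $u_0=v_*$.

A *weight vector* is a list $\theta=(\theta_0,\dots,\theta_n,\theta'_0,\dots,\theta'_{n-1})$ of nonnegative numbers with sum $1$. For $1\le k\le n$ it determines
$$a_k=\sum_{j<k}\Big(\frac{\theta_j}{p_j}+\frac{\theta_j'}\sigma\Big),\quad \nu_k=\sum_{j<k}\theta_jd_j,\quad h_k=\sum_{j<k}(\theta_j+\theta'_j),\quad b_k=a_k+\frac{1-h_k}2.$$
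Its *barycentre* is $\sum\theta_jv_j+\sum\theta_j'u_j=:(t(\theta),\nu_n)$. Comparing the coefficients of each weight gives
$$\sigma a_k+\nu_k/q=h_k,\qquad \sum_{k=1}^nb_k=t(\theta)+\nu_n.\tag{1.2}$$

**Lemma 1.3.**

1. *The function $\kappa$ is concave, its slopes lie in $[-1,0)$, and $\kappa(T)=0$.*
2. *Each point $(t,\kappa(t))$ is the barycentre of a weight vector $\bar\theta$ with $\bar\theta'_j=0$ for $j\ge1$ and $\bar b_1\ge\dots\ge\bar b_n\ge\bar a_n$.*
3. *An edge other than the rightmost one exists only if $q<\infty$. It has the form $[v_e,v_{e+1}]$ with $e+1<n$, and all the other $v_j$ and all the $u_j$ lie strictly below its line.*

The proof is in Appendix A.

## 2. An obstruction to better sampling

**Example 2.1.** Suppose $p_1\ge2$. The function $-\epsilon-\sin^2(\pi\xi_1)$ has a ridge along $\xi_1=0$. Place about $s^{1-n}$ bumps of height $3\epsilon$ and width $s$ on this ridge. Their $p$-th derivatives have total $L^q$ norm of order $\epsilon s^{-p_1}$, so we may take $s=\epsilon^{1/p_1}$.

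Each bump makes the function positive only on a set of volume about $\epsilon^{1/2}s^{n-1}$. If there are far fewer than $\epsilon^{-1/2-d_1}$ scenarios, we can translate the ridge and delete the few bumps that are detected. A positive set of measure about $\epsilon^{1/2}$ remains undetected. This accounts for the point $v_1$, and the general construction nests $n$ such ridges.

**Theorem 2.2.** *Let $\epsilon,\tau,t$ be as in Theorem 1.2. There is an admissible problem, with $X$ a compact interval, $f$ continuous and $\tau_f(\epsilon/4)\ge\tau$, such that $y_m<y^*-\epsilon$ for every choice of $m\le c\tau^{-1}\epsilon^{-\kappa(t)}$ scenarios. Moreover, the lower bound of Theorem 1.2 holds.*

*Proof. Step 1: avoiding a given set.* Let $\eta\in(0,1)$ and $t'\in[0,T]$. We show that for every set $\Xi$ of at most $c\eta^{-t'-\kappa(t')}$ points there is $g\in\mathcal W$ with
$$g<0\text{ on }\Xi,\qquad \mathsf P(g\ge c_1\eta)\ge c_1\eta^{t'},\qquad\mathsf P(g\ge0)\le C\eta^{t'},\tag{2.1}$$
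where $c_1\in(0,1)$ depends only on $n,p,q$.

Take the weight vector of Lemma 1.3(2) for $t'$, omitting the bars. Put $\ell_k=\eta^{a_k}$, $w_k=\eta^{b_k}$ and $\gamma=1/(8n)$. Then $w_k\le\ell_n\le\dots\le\ell_1\le1$. Distances in this proof are measured in the supremum norm.

Since $\nu_1\le na_1$, there is an $\ell_1$-separated set $Z_1\subset\mathbb T^n$ with $\#Z_1\asymp\eta^{-\nu_1}$. Define
$$Z_{k+1}=Z_k+\{\zeta\in\ell_{k+1}\mathbb Z^n:\ \zeta_1=\dots=\zeta_k=0,\ |\zeta|_\infty\le\gamma\ell_k\}.$$
If $\ell_{k+1}>\gamma\ell_k$, then $Z_{k+1}=Z_k$. Otherwise $(1-2\gamma)\ell_k\ge\ell_{k+1}$. In both cases $Z_{k+1}$ is $\ell_{k+1}$-separated. Also
$$\#Z_{k+1}/\#Z_k\asymp(\ell_k/\ell_{k+1})^{n-k}=\eta^{-\theta_kd_k},$$
so $\#Z_k\asymp\eta^{-\nu_k}$.

Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^n$, with $0\le\psi\le1$ and $\psi=1$ on $[-\frac14,\frac14]^n$. Write $\psi_k(\zeta)=\zeta_k^2\psi(\zeta)$. For $Z'\subset Z_n$ set
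$$G(\xi)=\sum_{k=1}^n\eta^{h_k}\sum_{z\in Z_k}\psi_k\Big(\frac{\xi-z}{\ell_k}\Big),\qquad \tilde g(\xi)=-\eta-G(\xi)+3\eta\sum_{z\in Z'}\psi\Big(\frac{\xi-z}{\gamma\ell_n}\Big).$$
A sum of $N$ disjoint copies of a fixed bump, dilated by $r$, has $p$-th derivatives of $L^q$ norm at most $CN^{1/q}r^{-\sigma}$. By (1.2) and $h_n\le1$, we get $c\tilde g\in\mathcal W$.

A point $z\in Z_n$ has the same $k$-th coordinate as its ancestor in $Z_k$, and lies within $(n-1)\gamma\ell_k$ of it. Since $\eta^{h_k}\ell_k^{-2}=\eta w_k^{-2}$, it follows that
$$G(\xi)=\eta\sum_k\frac{(\xi_k-z_k)^2}{w_k^2}\qquad\text{whenever }|\xi-z|_\infty\le\gamma\ell_n.$$
Let $R=\prod_k[-w_k,w_k]$. As $G\ge0$ everywhere, $\{\tilde g\ge0\}\subset Z'+2R$. Moreover, $\tilde g\ge\eta$ on the disjoint boxes $z+\frac\gamma4R$ with $z\in Z'$. By (1.2), $|R|=2^n\eta^{t'+\kappa(t')}$.

Translate the whole construction by a uniformly random vector. Each box $z+2R$ meets $\Xi$ with probability at most $\#\Xi\cdot|2R|\le\frac12$. So for some translate at least half of these boxes miss $\Xi$, and we take their centres as $Z'$. Since $\#Z_n\asymp\eta^{-\kappa(t')}$, the function $g=c\tilde g$ satisfies (2.1).

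*Step 2: assembling one problem.* Take $\eta=\epsilon/c_1$, and define $t'\in[0,t]$ by $\epsilon^{t'}=\tau/c_1$. Step 1 then applies to all sets of at most $m_0=\lfloor c\tau^{-1}\epsilon^{-\kappa(t)}\rfloor$ points. It gives functions with $\mathsf P(g\ge\epsilon)\ge\tau$ and $\mathsf P(g\ge0)\le C\tau$.

The $m_0$-tuples on which a given $g$ is negative form an open subset of the compact space $(\mathbb T^n)^{m_0}$. Hence finitely many of these functions, $g_1,\dots,g_J$, serve all tuples.

Put $g_0\equiv\epsilon$ and $X=[0,J]$. Let $f(x,\cdot)$ be the piecewise linear interpolation of $j\mapsto g_j$, plus $A\operatorname{dist}(x,\mathbb Z)$, where $A=\max_j\|g_{j+1}-g_j\|_\infty$. Then $f(x,\cdot)\in\mathcal W$, and $f(x,\cdot)\ge g_j$ for an integer $j$ nearest to $x$. Thus $y^*=\epsilon$ and $\tau_f(\epsilon/4)\ge\tau$, while $y_m<0$ for any $m\le m_0$ scenarios.

Finally, $m$ i.i.d. scenarios all fall in $\{g_1<0\}$ with probability at least $(1-C\tau)^m\ge e^{-2C\tau m}$. Therefore $M\ge c\tau^{-1}\ln(1/\beta)$ as well. ∎

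**Remark 2.3.** The gain over $\tau^{-1}\epsilon^{-n/p}$ cannot hold for all sampling measures. Take the problem of Theorem 2.2 with $\tau$ constant, and sample from $\alpha\mathsf P+(1-\alpha)\delta_0$. The tail probability is at least $c\alpha$. On average the sample has at most $1+\alpha m$ distinct points, so $c\alpha^{-1}\epsilon^{-n/p}$ draws are needed.

**Remark 2.4.** Some logarithm is necessary on the last edge. At $t=T$ there is $g\in\mathcal W$ with $\mathsf P(g\ge\epsilon)\ge\tau$ that is negative outside a cube of volume $C\tau$. One takes a quadratic peak if $\sigma\ge2$, and a single bump otherwise. By the coupon collector bound, the problem assembled from $c/\tau$ disjoint translates needs $c\tau^{-1}\ln(1/\tau)$ draws. We do not determine the exact logarithmic factor on this edge.

## 3. Finite sample guarantees for smooth costs

> **Outline of the method.**
>
> **(I)** We approximate a function by polynomials on dyadic cubes. Where a superlevel set is thin, the polynomial is strongly concave in some $k$ directions.
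>
> **(II)** Over a range of scales, the cubes with this property are as sparse as a set of dimension $n-k$.
>
> **(III)** As a result, a superlevel set of measure $\tau$ can be detected by one of a short list of test sets. A union bound over the list completes the proof.

### 3.1. Background

Fix $0<\eta\le1/e$ and $t\in[0,T]$, and put $L=\ln(1/\eta)$. Let $g\in\mathcal W$ have a zero, and view $g$ as a periodic function on $\mathbb R^n$. The Sobolev–Poincaré inequality gives $|g|\le C_0$ for a constant $C_0\ge1$.

A *cube* is a half-open dyadic subcube $D$ of $D_0=[0,1)^n$. We write $\ell(D)$ for its side, $\hat D$ for its parent, and $aD$ for its closed concentric dilate.

Let $\omega(D)$ be the error of best uniform approximation of $g$ on $3D$ by polynomials of degree less than $p$. Set $\omega(\hat D_0)=C_0$, so that $\omega(D)\le\omega(\hat D)$ always. Sobolev embedding and the Bramble–Hilbert lemma give $\omega(D)\le C\ell(D)^\sigma\|\nabla^pg\|_{L^q(3D)}$. Since the dilates of cubes of one size have bounded overlap,
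$$\text{if }N\ge1\text{ distinct cubes of side }r\text{ have }\omega(\hat D)\ge A,\text{ then }A\le Cr^\sigma N^{-1/q}.\tag{3.1}$$

Write the best polynomial in coordinates that map $D$ to the unit cube, and round its coefficients to multiples of $c\eta$. This gives a *rounded polynomial* $P_D$ with $|g-P_D|\le\omega(D)+\eta$ on $3D$. Set $P_{\hat D_0}=0$.

The *leaves* are the maximal cubes $Q$ with $\omega(Q)\le\eta$. They partition $D_0$, and by (3.1) their sides are at least $c\eta^{1/\sigma}$. If $D$ contains a leaf, then $\omega(\hat D)>\eta$. Equivalence of norms on polynomials then gives
$$|g-P_D|\le2\omega(\hat D)\text{ on }3D,\qquad|\nabla^j(P_D-P_{\hat D})|\le C\,\omega(\hat D)\,\ell(D)^{-j}\text{ on }5D\quad(j\le2).\tag{3.2}$$

The doubles $2Q$ of the leaves and of their integer translates have bounded overlap. Indeed, if $2Q$ meets $2Q'$ and $\ell(Q')\le\ell(Q)/16$, then $3\hat Q'\subset3Q$, which contradicts $\omega(\hat Q')>\eta$.

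### 3.2. Crests and their dimension

A polynomial $P$ has a *$(k,w)$-crest* at $z$ if, for some set $I$ of $k$ coordinates,
$$|\nabla_IP(z)|\le2\eta/w,\qquad\nabla_I^2P(z)\preceq-2\eta w^{-2}\,\mathrm{Id}.$$
For a leaf $Q$ of side $s$, let $w_k(Q)$ be the least $w\in\{2^{-j}s/n:j\ge1\}$ such that $P_Q$ has a $(k,w)$-crest in $2Q$. If there is none, put $w_k(Q)=s/n$.

We have $|\nabla^2P_Q|\le Cs^{-2}$ on $2Q$, and every $(k+1,w)$-crest is a $(k,w)$-crest. Hence
$$c\eta^{1/2}s\le w_1(Q)\le\dots\le w_n(Q)\le s.$$

**Lemma 3.1.** *For every leaf $Q$ and every $z_0\in Q$,*
$$\big|\{\xi\in2Q:\ P_Q(\xi)\ge P_Q(z_0)-n\eta\}\big|\ge c\prod_kw_k(Q).$$

Next we locate the scale up to which a crest persists. Take $\bar\theta$ from Lemma 1.3(2) for the given $t$. For a small constant $c_0$, set
$$\delta(r)=c_0\max_k\big(1+|\ln r+\bar a_kL|\big)^{-2}.$$
The sum of $\delta(r)$ over dyadic $r$ is at most $Cc_0$. Let $B_k(Q)$ be the smallest cube $D\supseteq Q$ with
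$$\omega(\hat D)>\delta(\ell(D))\,\eta\,\ell(D)^2/w_k(Q)^2.\tag{3.3}$$

**Lemma 3.2.** *If $c_0=c_0(n,p,q)$ is small enough, then $B_k(Q)$ always exists, and the following holds. Suppose that a family of leaves has a common side $s$, a common value of $w_k$, and a common cube $B_k$ of side $\ell$. Then for each dyadic $r\in[s,\ell]$, at most $C(\ell/r)^{n-k}$ cubes of side $r$ contain a member of the family.*

Lemmas 3.1 and 3.2 are proved in Appendices A and B, respectively. We fix such a $c_0$. The ordering of the $w_k(Q)$ gives $B_1(Q)\supseteq\dots\supseteq B_n(Q)\supseteq Q$.

### 3.3. Main result

**Theorem 3.3.** *Let $0<\eta\le1/e$ and $t\in[0,T]$. There is a family $\mathcal S$ of Borel subsets of $\mathbb T^n$, each of measure at least $\eta^t$, with*
$$\#\mathcal S\le\exp\big(C\Lambda(\eta,t)\,\eta^{-\kappa(t)}\big)$$
*and the following property. If $g\in\mathcal W$ has a zero and $\mathsf P(g>(n+4)\eta)\ge\eta^t$, then $\{g>0\}$ contains a member of $\mathcal S$.*

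*Proof. Step 1: the test set of $g$.* For each leaf $Q$ that meets $E=\{g>(n+4)\eta\}$, put
$$S_Q=\{\xi\in2Q:P_Q(\xi)>2\eta\}.$$
Since $|g-P_Q|\le2\eta$ on $2Q$, we have $Q\cap E\subset S_Q\subset\{g>0\}$. Lemma 3.1, applied at a point of $Q\cap E$, gives $|S_Q|\ge c\prod_kw_k(Q)$.

Choose a minimal family $\mathcal A^+$ of these leaves such that the image $S$ of $\bigcup_{Q\in\mathcal A^+}S_Q$ in $\mathbb T^n$ has measure at least $\eta^t$. Delete one leaf to obtain $\mathcal A$. Minimality and bounded overlap give
$$\sum_{Q\in\mathcal A}\prod_kw_k(Q)\le C\eta^t.\tag{3.4}$$
Let $\mathcal S$ consist of the sets $S$ obtained as $g$ varies. It remains to count them.

*Step 2: coding.* For a cube $D$ containing a leaf, put $\chi(D)=\lceil\log_2(\omega(\hat D)/\eta)\rceil$, so that $1\le\chi(D)\le CL$. For a family $\mathcal B$ of leaves, let $K(\mathcal B)$ be the sum of $\chi(D)$ over all cubes that contain a member of $\mathcal B$. Then $K$ is subadditive, and $K(\mathcal B)\le CL^2\#\mathcal B$.

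Traverse the tree of cubes containing members of $\mathcal A^+$, starting from $D_0$. At each cube $D$, record which children belong to the tree, the integer $\chi(D)$ in unary, and $P_D$. By (3.2), once $P_{\hat D}$ and $\chi(D)$ are known, there are at most $2^{C\chi(D)}$ possibilities for the rounded polynomial $P_D$.

Thus $CK(\mathcal A^+)$ bits determine $S$, and it suffices to prove
$$K(\mathcal A^+)\le C\Lambda(\eta,t)\,\eta^{-\kappa(t)}.\tag{3.5}$$

*Step 3: from leaves to weights.* The *profile* of a leaf is the list $(s,w_1,\dots,w_n,\ell_1,\dots,\ell_n)$, where $s$ is its side and $\ell_k$ is the side of $B_k$. There are at most $CL^{2n+1}$ profiles.

Let $\mathcal B$ consist of the $N\ge1$ members of $\mathcal A$ with a given profile. Let $N(r)$ be the number of cubes of side $r$ containing a member of $\mathcal B$. Put $\ell_0=1$ and $N_k=N(\ell_k)$. Then
$$N_k\le N(r)\le CN_k(\ell_k/r)^{n-k}\qquad(0\le k\le n,\ \ s\le r\le\ell_k).\tag{3.6}$$
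This is trivial for $k=0$, and follows from Lemma 3.2 for $k\ge1$. In particular, $N\asymp N_n$.

For $0\le k<n$, define $\theta_k,\theta'_k\ge0$ by
$$\eta^{-\theta_kd_k}=\min\Big\{\frac{N_{k+1}}{N_k},\Big(\frac{\ell_k}{\ell_{k+1}}\Big)^{n-k}\Big\},\qquad \frac{\ell_{k+1}}{\ell_k}=\eta^{\theta_k/p_k+\theta'_k/\sigma}.$$
By (3.6) and the first identity in (1.2), which needs no normalization of the weights,
$$\ell_k\asymp\eta^{a_k},\qquad N_k\asymp\eta^{-\nu_k},\qquad\ell_k^\sigma N_k^{-1/q}\asymp\eta^{h_k}.\tag{3.7}$$
Applying (3.1) to the leaves gives
$$\eta\le Cs^\sigma N^{-1/q}\le C(s/\ell_n)^\sigma\eta^{h_n}.$$
Hence $h_n\le1+C/L$. If $h_n>1$, we divide all the weights by $h_n$, which preserves (3.7). Setting $\theta_n=1-h_n$ now produces a weight vector $\theta$, and
$$c\,\eta^{\theta_n/\sigma}\ell_n\le s\le\ell_n.\tag{3.8}$$

Next apply (3.1) to the $N_k$ cubes $B_k$, using (3.3). We obtain $\delta(\ell_k)\eta\ell_k^2w_k^{-2}\le C\eta^{h_k}$, that is,
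$$w_k\ge c\,\delta(\ell_k)^{1/2}\eta^{b_k}.\tag{3.9}$$
Together with (3.4) and (1.2), this yields
$$\eta^{t(\theta)-t}\le C\prod_k\delta(\ell_k)^{-1/2}.\tag{3.10}$$

*Step 4: the bound on an arbitrary edge.* Let $-\lambda\in[-1,0)$ be the slope of an edge containing $(t,\kappa(t))$. The barycentre of $\theta$ lies in the convex hull, so
$$\nu_n\le\kappa(t)-\lambda\,(t(\theta)-t).$$
Since $\delta(\ell_k)\ge cL^{-2}$, inequality (3.10) gives $N\le CL^n\eta^{-\kappa(t)}$. Summing over the profiles and restoring the deleted leaf, we get $K(\mathcal A^+)\le CL^{3n+3}\eta^{-\kappa(t)}$.

*Step 5: removing the logarithms.* Suppose now that the edge is $[v_e,v_{e+1}]$ and is not the rightmost one. For a given profile, put
$$\phi=1-\theta_e-\theta_{e+1},\qquad\Delta=1+L\big(\phi+|t(\theta)-t|\big).$$
By Lemma 1.3(3), $\bar\theta$ is carried by $v_e$ and $v_{e+1}$. Hence $t=(e+\bar\theta_{e+1})/2$, while $t(\theta)=(e+\theta_{e+1})/2+O(\phi)$. It follows that
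$$|\theta-\bar\theta|\le C\Delta/L.\tag{3.11}$$
We prove three estimates in terms of $\Delta$.

(a) *We have $N\le Ce^{-c\Delta}\eta^{-\kappa(t)}$.* By (3.7) and (3.11), $\delta(\ell_k)\ge c\Delta^{-2}$. So (3.10) gives $L(t-t(\theta))\le C+n\ln\Delta$. By Lemma 1.3(3),
$$\nu_n\le\kappa(t)-\lambda(t(\theta)-t)-c\phi.$$
Combining the two, $L\nu_n\le L\kappa(t)-c\Delta+2n\ln\Delta+C$, which proves (a).

(b) *At most $Cj^{2n+1}$ of the profiles occurring in $\mathcal A$ have $\Delta\le j$.* By (3.7), (3.8) and (3.11), $\ln\ell_k$ is within $C\Delta$ of $-\bar a_kL$, and $\ln s$ is within $C\Delta$ of $-\bar a_nL$. By (3.9), $\ln w_k\ge-\bar b_kL-C\Delta$. By (3.4), (3.7) and (1.2),
$$\sum_k\ln w_k\le C-tL-\nu_nL\le-L\sum_k\bar b_k+C\Delta.$$
So each $\ln w_k$ is within $C\Delta$ of $-\bar b_kL$. Every entry of a profile ranges over a geometric progression of ratio $2$, and (b) follows.

(c) *We have $K(\mathcal B)\le CN\Delta^2$.* Note that $\theta_n\le\phi$ and $\theta'_k\le\phi$. For $k<n$, (3.7) therefore gives $N_k\ell_k^{n-k}\le e^{C\Delta}N_{k+1}\ell_{k+1}^{n-k}$. By (3.6),
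$$rN(r)\le e^{C\Delta}\ell_{k+1}N_{k+1}\qquad(\ell_{k+1}\le r\le\ell_k).$$
For $s\le r\le\ell_n$, (3.8) gives $rN(r)\le e^{C\Delta}sN$. Chaining these inequalities, we find $H=C\Delta$ such that
$$N(2^js)\le N\min\{1,2^{H-j}\}.$$

Also $s^\sigma\le\ell_n^\sigma\le e^{C\Delta}\eta N^{1/q}$, and $q<\infty$. After enlarging the constant in $H$, (3.1) shows that at most $N2^{q(H+\sigma j-i)}$ cubes of side $2^js$ have $\chi>i$.

Sum over the integers $i\ge0$, using the first bound for $i\le H+(\sigma+1)j$ and the second for larger $i$. The cubes of side $2^js$ then contribute at most $CN(H+j)\min\{1,2^{H-j}\}$ to $K(\mathcal B)$. Summing over $j$ proves (c).

Estimates (a)–(c) give
$$K(\mathcal A)\le C\eta^{-\kappa(t)}\sum_{j\ge1}j^{2n+3}e^{-cj}\le C\eta^{-\kappa(t)}.$$
The deleted leaf adds at most $CL^2$. This is at most $C\eta^{-\kappa(t)}$, because $\kappa(t)\ge d_{n-1}>0$. Thus (3.5) holds in all cases. ∎

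### 3.4. Scenario bounds

**Corollary 3.4.** *Let $0<\epsilon\le1/e$, $0<\beta<1$, and $\tau=\epsilon^t$ with $0\le t\le T$. Draw*
$$m\ge C\tau^{-1}\big(\Lambda(\epsilon,t)\epsilon^{-\kappa(t)}+\ln(1/\beta)\big)$$
*i.i.d. scenarios. With probability at least $1-\beta$, every $g\in\mathcal W$ satisfies*
$$\mathsf P\Big(g>\max_{i\le m}g(\xi^i)+\frac\epsilon2\Big)<\tau.\tag{3.12}$$
*On this event, $y_m>y^*-\epsilon$ for every admissible problem with $\tau_f(\epsilon/4)\ge\tau$.*

*Proof.* Apply Theorem 3.3 with $\eta=\epsilon/(2n+8)$, so that $c\tau\le\eta^t\le\tau$. The sample misses some member of $\mathcal S$ with probability at most $\#\mathcal S\cdot e^{-m\eta^t}\le\beta$.

Suppose that it meets every member. The function $g-\max_ig(\xi^i)$ belongs to $\mathcal W$, has a zero, and is positive at no scenario. Its positive set therefore contains no member of $\mathcal S$, and (3.12) follows.

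If $y_m\le y^*-\epsilon$, some $x$ has $\max_if(x,\xi^i)<y^*-3\epsilon/4$. Then (3.12) for $g=f(x,\cdot)$ gives $\tau_f(\epsilon/4)<\tau$. ∎

Theorem 2.2 and Corollary 3.4 together prove Theorem 1.2.

**Remark 3.5.** Inequality (3.12) bounds the probability of a violation by more than $\epsilon/2$, for all decisions at once and with no assumption on $\tau_f$. Let $q=\infty$, $p>2$, and $\epsilon^{-n/p}\le m\le\epsilon^{-n/2}$. At fixed confidence and up to logarithms, this probability is at most $(\epsilon^{-n/p}/m)^{p/(p-2)}$. In this range the bound decays faster than the usual rate $1/m$.

## Appendix A. Proofs of Lemma 1.3 and Lemma 3.1

*Proof of Lemma 1.3.* (1) Concavity is clear. Since $\sigma>0$, the sequence $d_k$ is strictly decreasing, so $v_0$ is the unique highest point of the hull. The point $(T,0)$ is its unique rightmost point. This point also maximizes the sum of the coordinates, because
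$$k/2+d_k\le k/2+(n-k)/\sigma\le T.$$
Concavity now gives the bounds on the slopes.

(2) Write $(t,\kappa(t))$ as a convex combination of $v_0,\dots,v_n$ and $v_*=u_0$. The point $(k/p_k,d_k)$ lies on $[v_0,v_*]$. If $k\ge1$ and $p_k<2$, it lies strictly to the right of $v_k$, at the same height. Since $\kappa$ is strictly decreasing, such a $v_k$ must have weight zero. Hence
$$\bar b_{k+1}-\bar b_k=\bar\theta_k(1/p_k-1/2)\le0\qquad(1\le k<n).$$
Finally, $\bar b_n=\bar a_n+\bar\theta_n/2\ge\bar a_n$.

(3) If $q=\infty$, the $v_k$ are collinear and the graph is a single segment. If $q<\infty$, then $d_k=q-q(pq-n)/(pq-k)$ is strictly concave in $k$.

The endpoints of an edge other than the rightmost have positive height, so they are among $v_0,\dots,v_{n-1}$. By strict concavity they are consecutive, and the remaining $v_j$ lie strictly below their line. This line has negative slope and passes strictly above $(T,0)$, so it passes strictly above every $u_j$. ∎

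*Proof of Lemma 3.1.* We combine slicing with the classical device of touching a graph by a paraboloid. Put $P=P_Q$ and $\rho_k=w_k(Q)/2$. Then $P$ has no $(k,\rho_k)$-crest in $2Q$, and the closed ball of radius $\sum_k\rho_k$ about $z_0$ lies in $2Q$.

We prove the following by induction on $k$. If $\#I=k$ and $|z-z_0|\le\sum_{j>k}\rho_j$, then the set
$$\Big\{\xi\in z+\mathbb R^I:\ |\xi-z|\le\sum_{j\le k}\rho_j,\ \ P(\xi)\ge P(z)-k\eta\Big\}$$
has $k$-dimensional measure at least $\prod_{j\le k}\rho_j/\sqrt j$. The case $k=0$ is trivial, and the case $k=n$ is the lemma.

Let $U$ be the component of $z$ in the relatively open set
$$\{\xi\in z+\mathbb R^I:\ |\xi-z|<\rho_k,\ P(\xi)>P(z)-\eta\}.$$
Suppose that $\overline U$ misses the sphere $|\xi-z|=\rho_k$. Then $P=P(z)-\eta$ on the relative boundary of $U$, and there the function $P(\xi)+\eta|\xi-z|^2/\rho_k^2$ is smaller than its value at $z$. So this function has a maximum inside $U$. The first and second order conditions at that maximum give a $(k,\rho_k)$-crest, which is impossible.

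Hence $\overline U$ meets the sphere. For some $i\in I$, the projection of $U$ on the $i$-th axis is then an interval of length at least $\rho_k/\sqrt k$. Over each point of this interval choose a point of $U$, and apply the induction hypothesis there with $I\setminus\{i\}$. Fubini's theorem completes the induction. ∎

## Appendix B. Proof of Lemma 3.2

We use quasi-convex decomposition with parameters, due to Kurdyka and Parusiński [10] (see also [8]):

*Every semialgebraic set $E\subset\mathbb R^a\times\mathbb R^n$ is a finite union of semialgebraic sets $E^i$ with the following property. Any two points $y,y'$ of a fibre $E^i_\alpha\subset\mathbb R^n$ are joined within that fibre by an arc of length at most $C|y-y'|$, where $C$ does not depend on $\alpha\in\mathbb R^a$.*

**Lemma B.1.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most $p$. The set*
$$\Omega=\{z:\ |D\Phi(z)\zeta|\ge|\zeta|\text{ for all }\zeta\}$$
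*is a union of at most $C$ sets, on each of which $|z-z'|\le C|\Phi(z)-\Phi(z')|$.*

*Proof.* Let $\alpha$ be the vector of coefficients of $\Phi$. The set $\{(\alpha,y,z):z\in\Omega_\alpha,\ \Phi_\alpha(z)=y\}$ is semialgebraic. Its fibres over $(\alpha,y)$ are discrete, hence finite. By cylindrical decomposition, it is a finite union of graphs of continuous semialgebraic maps $z=\Psi(\alpha,y)$. Apply the quoted theorem to their domains.

Let $\gamma$ be a rectifiable arc in a fibre of one of the resulting pieces. Then $\Psi(\alpha,\gamma)$ is a continuous lift of $\gamma$ that stays in $\Omega_\alpha$. Locally it is the image of $\gamma$ under a smooth inverse branch of $\Phi_\alpha$, whose derivative has norm at most $1$ along $\gamma$. The lift is therefore no longer than $\gamma$, which proves the lemma. ∎

*Proof of Lemma 3.2.* The constants in this proof do not depend on $c_0$. Put $w=w_k(Q)$ and $\mu=\eta/w^2$. If a cube $D\supseteq Q$ fails (3.3), then (3.2) gives
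$$|\nabla(P_D-P_{\hat D})|\le Cc_0\mu\,\ell(D),\qquad|\nabla^2(P_D-P_{\hat D})|\le C\delta(\ell(D))\,\mu\qquad\text{on }5D.\tag{B.1}$$
Along a nested chain of such cubes, the first bounds sum to at most $Cc_0\mu$ times the largest side. The second bounds sum to at most $Cc_0\mu$.

*Existence.* If $w=s/n$ and $c_0\le n^{-2}$, then $Q$ itself satisfies (3.3). Otherwise $P_Q$ has a $(k,w)$-crest in $2Q$. If every $D\supseteq Q$ failed (3.3), then summing (B.1) up to $P_{\hat D_0}=0$ would give $|\nabla^2P_Q|\le Cc_0\mu$ on $2Q$. For small $c_0$ this contradicts the crest.

*Reduction to one polynomial.* Let $B$ be the common cube $B_k$. The count is trivial if $\ell=s$, so assume $\ell>s$. Then each leaf $Q$ of the family has a $(k,w)$-crest at some $z_Q\in2Q$. After splitting the family into boundedly many parts, we may assume that all these crests use the same set $I$.

Put $F=\nabla_IP_B$. Every cube $D$ with $Q\subseteq D\subsetneq B$ satisfies (B.1). So, for small $c_0$,
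$$\nabla_I^2P_B(z_Q)\preceq-\mu\,\mathrm{Id}.\tag{B.2}$$
We claim that any two crest points $z=z_Q$ and $z'=z_{Q'}$ satisfy
$$|F(z)-F(z')|\le Cc_0\mu|z-z'|+C\mu s.\tag{B.3}$$

Let $D\supseteq Q$ and $D'\supseteq Q'$ be the smallest cubes of a common side $r_0$ whose closures meet. Both are strictly contained in $B$, and $z,z'\in5D$. Minimality gives $r_0\le C(|z-z'|+s)$.

By (3.2) and the failure of (3.3), both $P_D$ and $P_{D'}$ are within $2c_0\mu r_0^2$ of $g$ on $D\subset3D'$. Therefore $|\nabla(P_D-P_{D'})|\le Cc_0\mu r_0$ on $5D$. By (B.1), the same bound holds for $\nabla(P_D-P_Q)(z)$ and for $\nabla(P_{D'}-P_{Q'})(z')$. At the crests, $|\nabla_IP_Q(z)|$ and $|\nabla_IP_{Q'}(z')|$ are at most $2\mu w\le2\mu s$. Hence
$$|\nabla_IP_D(z)|+|\nabla_IP_D(z')|\le4\mu s+Cc_0\mu r_0.$$
Finally, $|\nabla^2(P_B-P_D)|\le Cc_0\mu$ on $5D$. Integrating this along $[z,z']$ proves (B.3).

*Counting.* Let $A=DF(z_Q)/\mu$, a $k\times n$ matrix. By (B.2), $|A^{\mathsf T}v|\ge|v|$ for all $v$. Choose a set $J$ of $k$ columns that maximizes $|\det A_J|$. By Cramer's rule, the entries of $A_J^{-1}A$ have modulus at most $1$. Thus $|v|\le C|A_J^{\mathsf T}v|$, so $\|A_J^{-1}\|\le C$. Solving for $\zeta_J$ gives
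$$|\zeta|\le C\big(|A\zeta|+|\zeta_{J^c}|\big)\qquad(\zeta\in\mathbb R^n).$$

Split the family according to $J$, and apply Lemma B.1 to a constant multiple of the map $\xi\mapsto(F(\xi)/\mu,\ \xi_{J^c})$. This divides the family into boundedly many classes. Within each class, (B.3) yields
$$|z-z'|\le Cc_0|z-z'|+Cs+C|z_{J^c}-z'_{J^c}|.$$
For small $c_0$, the first term on the right can be absorbed on the left.

Cover the projection of $2B$ on $\mathbb R^{J^c}$ by $C(\ell/r)^{n-k}$ boxes of side $r$. The crest points of one class that project into one box form a set of diameter at most $Cr$. Their leaves therefore lie in boundedly many cubes of side $r$, and the lemma follows. ∎
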